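# Exact FDR control and oracle power via the limit of conditional calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional calibration recovers part of the false discovery rate (FDR) budget that the e-BH procedure leaves unused. We study what happens when all of it is recovered. When each null hypothesis has a sufficient statistic and a continuous conditional p-value, repeated calibration yields a nonrandomized procedure whose FDR equals $\pi_0\alpha$ at every parameter value. Our main result is that this exactness forces power. Under a monotone likelihood ratio, the likelihood ratios of the unrejected hypotheses have expected sum at most $m/\alpha$, whatever the dependence. For one-sided Gaussian tests with any known covariance, the procedure therefore discovers at least as much total effect, in expectation, as an oracle that thresholds the marginal local FDR at $\pi_0\alpha$. A parallel bound holds for two-sided tests. In the standard models, the limit does not depend on the initial e-values. Its guarantees can be attained to any fixed accuracy in time polynomial in $m$. We also apply the results to linear regression, model-X testing and conformal outlier detection.

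## 1 Introduction

Suppose that $m$ null hypotheses are tested on the same data, that $m_0$ of them are true, and that the FDR must not exceed $\alpha$. For independent p-values, the BH procedure (Benjamini and Hochberg, 1995) has FDR exactly $\pi_0\alpha$, where $\pi_0=m_0/m$. Dependence breaks this identity. Even for two-sided Gaussian tests, BH can exceed its level (Dobriban, 2026), by a factor that is unbounded as $\alpha\to0$ (Lei, 2026). Methods that are always valid, such as the BY procedure (Benjamini and Yekutieli, 2001) and e-BH (Wang and Ramdas, 2022), often stay far below their level and lose power.

In many problems the dependence is known. Building on Fithian and Lei (2022), Lee and Ren (2024) use this knowledge to boost e-BH. They identify the ideal output, namely *BH-sharp* e-values with null mean one. Their method, e-BH-CC, does not generally reach it, and each further round adds a layer of nested simulation. They also ask which statistic should guide the boosting. Behind these points lies one question: once the dependence is known, is there a procedure that has the exact FDR of BH and a power guarantee that no dependence can spoil?

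### 1.1 A preview of the results

We show that there is. Start by rejecting everything, calibrate repeatedly, and call the limit $\mathcal R^\star$.

1. **Exactness (Theorem 1).** The FDR of $\mathcal R^\star$ is $\pi_0\alpha$ throughout the model. The procedure is e-BH applied to BH-sharp e-values with null mean one.

2. **Power (Theorems 2 and 5).** Let $\ell_j$ be the true conditional likelihood ratio for hypothesis $j$. If each $\ell_j$ is nonincreasing in its p-value, then
$$\mathbb E\Big[\sum_{j\notin\mathcal R^\star}\ell_j\Big]\le \frac m\alpha .$$
The procedure does not use the $\ell_j$. For Gaussian means, we obtain a finite-sample oracle inequality with constant one, in which the covariance does not appear.

3. **Uniqueness (Theorem 3).** In all our examples, the iteration reaches $\mathcal R^\star$ from every starting procedure.

4. **Computation (Theorem 4).** For fixed $\varepsilon$, a Monte-Carlo algorithm with cost polynomial in $m$ makes each discovery of $\mathcal R^\star$ with probability at least $1-\varepsilon$. Its FDR is at most $\pi_0\alpha+\varepsilon$.

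**Organization of the paper.** Section 2 gives the setting and the closest earlier work. Section 3 states the general results, Sections 4–6 apply them, and Section 7 discusses their limits. Proofs are in Appendix A and further literature is in Appendix B.

## 2 Background

### 2.1 BH-sharp e-values

We observe $X\sim P\in\mathcal P$ and test $H_1,\dots,H_m\subseteq\mathcal P$ at level $\alpha\in(0,1/2)$. The true nulls are indexed by $\mathcal H_0$, and all spaces are standard Borel. A *procedure* is a measurable map $X\mapsto\mathcal R(X)\subseteq[m]$. Write
$$w_j(\mathcal R)=\frac{\mathbf 1\{j\in\mathcal R\}}{|\mathcal R|\vee1},\qquad\text{so that}\qquad \sum_{j=1}^m w_j(\mathcal R)=\mathbf 1\{\mathcal R\ne\varnothing\}. \tag{1}$$
Then $\mathrm{FDR}_P(\mathcal R)=\sum_{j\in\mathcal H_0}\mathbb E_P[w_j(\mathcal R)]$.

An e-value for $H_j$ is a nonnegative statistic with mean at most one under $H_j$. The e-BH procedure rejects the $k$ largest e-values, for the largest $k$ such that all of them are at least $m/(\alpha k)$. Its output $\mathcal R$ satisfies $w_j(\mathcal R)\le\alpha e_j/m$. Lee and Ren (2024) call the e-values *BH-sharp* if each null $e_j$ lies in $\{0,m/(\alpha|\mathcal R|)\}$, which makes this an equality for the nulls.

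### 2.2 Conditional calibration

The following assumption is in force throughout. It is what we mean by known dependence.

**Assumption 1.** There are a probability measure $\nu$ dominating $\mathcal P$ and statistics $S_j,p_j$ such that, for each $j$:

- under every $P\in H_j$, the law of $X$ given $S_j$ is the same as under $\nu$;
- under $\nu$, $p_j$ is uniform on $(0,1)$ given $S_j$.

Usually $\nu$ is a global null distribution. We write $\mathbb E_0$ for expectation under $\nu$ and identify procedures that agree $\nu$-almost surely.

The *cost* of $\mathcal R$ to hypothesis $j$ is $c_j(\mathcal R)=\mathbb E_0[w_j(\mathcal R)\mid S_j]$. Thus
$$\mathrm{FDR}_P(\mathcal R)=\sum_{j\in\mathcal H_0}\mathbb E_P[c_j(\mathcal R)]. \tag{2}$$

**Definition 1.** A procedure is *within budget* if $c_j\le\alpha/m$ for all $j$, and *exact* if $c_j=\alpha/m$ for all $j$. It is a *threshold procedure* if it has the form $\{j:p_j\le\tau_j(S_j)\}$ for measurable $\tau_j$ with values in $[0,1]$.

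For any procedure $\mathcal R$, consider the equation
$$\mathbb E_0\left[\frac{\mathbf 1\{p_j\le\tau\}}{|\mathcal R\cup\{j\}|}\,\middle|\,S_j\right]=\frac\alpha m. \tag{3}$$
On $[0,1]$, the left side starts at zero and has difference quotients in $[1/m,1]$. It therefore has a unique root $\tau_j(S_j)\in[\alpha/m,\alpha]$, which is measurable. One round of calibration replaces $\mathcal R$ by the threshold procedure $\mathcal C\mathcal R$ with these roots as thresholds.

**Previous attempts at closing the gap.** The map $\mathcal C$ is one step of the recursive refinement of Fithian and Lei (2022), with plain p-value cutoffs and without their randomized pruning. They prove that refinement enlarges a procedure that never needs pruning. Lee and Ren (2024) prove a similar result for finitely many rounds of e-BH-CC that retain earlier rejections. In a dependency-graph model, Nguyen and Fithian (2025) iterate a related update downward to a greatest valid procedure, and show that the upward limit can be smaller. These results give upper bounds on the FDR and containments between procedures. To our knowledge, no earlier method has both exact FDR and a covariance-free power guarantee.

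## 3 Conditional calibration in the limit

Set $\mathcal R^{(0)}=[m]$ and $\mathcal R^{(k+1)}=\mathcal C\mathcal R^{(k)}$.

**Theorem 1.** *The sets $\mathcal R^{(k)}$ decrease to a threshold procedure $\mathcal R^\star=\{j:p_j\le\tau_j^\star(S_j)\}$ with the following properties.*

*(a) It is exact, so $\mathrm{FDR}_P(\mathcal R^\star)=\pi_0\alpha$ for every $P\in\mathcal P$. The e-values $e_j^\star=(m/\alpha)w_j(\mathcal R^\star)$ are BH-sharp and have null mean one, and e-BH applied to them returns $\mathcal R^\star$.*

*(b) It contains every threshold procedure that is within budget.*

*(c) For every $P\in\mathcal P$, the differences $\mathrm{FDR}_P(\mathcal R^{(k)})-\pi_0\alpha$, $k\ge0$, are nonnegative and sum to at most $1+\log m$.*

Parts (a) and (b) follow from a standard monotone fixed-point argument (Appendix A.1). Part (c) is the reason to calibrate downward. Upward calibration can be much slower: if all the $p_j$ coincide and the $S_j$ are constant, then $\mathcal C^k\varnothing$ has threshold $\alpha\{1-(1-1/m)^k\}$.

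**Corollary 1.** *Every procedure that is within budget is contained in an exact procedure.*

This covers e-BH and e-BH-CC whenever $\mathbb E_0[e_j\mid S_j]\le1$.

### 3.1 An oracle inequality

Exactness alone says little about power, since rejecting everything with probability $\alpha$ is exact. For a threshold procedure it says a great deal.

For $P\ll\nu$, define the conditional likelihood ratio
$$\ell_j=\frac{dP/d\nu}{\mathbb E_0[dP/d\nu\mid S_j]},$$
with $\ell_j=1$ where the denominator vanishes. This is the e-value an oracle would use to test $H_j$ against $P$ given $S_j$.

**Theorem 2.** *Let $P\ll\nu$ and $J\subseteq[m]$. Suppose that $\ell_j=f_j(p_j,S_j)$ for each $j\in J$, where $f_j\ge0$ is measurable and nonincreasing in its first argument. Then*
$$\mathbb E_P\Big[\sum_{j\in J\setminus\mathcal R^\star}\ell_j\Big]\ \le\ \sum_{j\in J}\mathbb E_P\big[f_j(\tau_j^\star,S_j)\big]\ \le\ \frac m\alpha. \tag{4}$$
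*In particular, for every $r>0$, the expected number of unrejected $j\in J$ with $\ell_j\ge m/(\alpha r)$ is at most $r$.*

The idea, made precise in Appendix A.2, is that each hypothesis spends its whole budget where its likelihood ratio is at least $f_j(\tau_j^\star,S_j)$. If the thresholds were too strict, the $w_j$ would have total mean above one under $P$, contradicting (1).

For comparison, suppose e-BH is given the oracle e-values themselves. Its definition only bounds the sum of the unrejected ones by $(m/\alpha)\sum_{k\le m}1/k$. The bound (4) has no logarithm, and one procedure achieves it against all monotone alternatives.

**Remark 1.** No procedure within budget can improve the outer bound in (4) by more than a factor of four in general. Let $\nu$ be uniform on $(0,1)^m$, let $S_j=p_{-j}$, and let $P$ be uniform on $(0,2\alpha)^m$. Then $\ell_j=1/(2\alpha)$ almost surely under $P$. Being within budget forces $\mathbb E_P[w_j]\le1/(2m)$. By (1), nothing is rejected with probability at least $1/2$, so the expected unrejected sum is at least $m/(4\alpha)$.

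### 3.2 Uniqueness of the limit

Uniqueness requires the $m$ tests to agree on which data are more extreme.

**Assumption 2 (common score).** There are $q\in(\alpha,1]$, a real statistic $\Psi(X)$, and measurable real functions $g_j(u,s)$, strictly decreasing in $u\in(0,q)$, such that $\Psi=g_j(p_j,S_j)$ almost surely on $\{p_j<q\}$.

This holds with $q=1$ whenever each $p_j$ is the conditional upper-tail p-value of one statistic $\Psi$ with atomless conditional laws. In that case, take $g_j(u,s)$ to be the conditional $(1-u)$-quantile of $\Psi$. It also holds for the usual $z$- and $t$-tests, with correlations of any sign.

**Theorem 3.** *Under Assumption 2, the following hold.*

*(a) If $\mathcal R$ is within budget and $\mathcal R^\star\subseteq\mathcal R\subseteq\{j:p_j<q\}$, then $\mathcal R=\mathcal R^\star$.*

*(b) $\mathcal R^\star$ is the only exact threshold procedure.*

*(c) For every procedure $\mathcal R$, almost surely $\mathcal C^k\mathcal R(X)=\mathcal R^\star(X)$ for all sufficiently large $k$.*

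The proof is in Appendix A.3. In part (a), the extra rejections may be based on any auxiliary statistic. By part (c), a poor choice of initial e-values is eventually forgotten.

### 3.3 Computing the limit

Let $\kappa_j(x,\cdot)$ be the law of $X$ under $\nu$ given $S_j=S_j(x)$ and $p_j\le p_j(x)$. We count one draw from $\kappa_j(x,\cdot)$, or one evaluation of $p_j$, as one operation. For $z$- and $t$-tests, such a draw reduces to sampling a truncated univariate law.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm whose output $\widehat{\mathcal R}$ satisfies*
$$\mathbb P(j\in\widehat{\mathcal R}\mid X)\ge1-\varepsilon\ \text{ for all } j\in\mathcal R^\star(X),\qquad \mathrm{FDR}_P(\widehat{\mathcal R})\le\pi_0\alpha+\varepsilon\ \text{ for all }P\in\mathcal P.$$
*It uses at most $(2m/\varepsilon)^{C\varepsilon^{-1}\log(2/\varepsilon)}$ operations, where $C$ is an absolute constant.*

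Theorem 1(c) suggests that about $\varepsilon^{-1}\log m$ rounds suffice. Direct simulation would still multiply the cost by a power of $m$ in each round. The algorithm in Appendix A.4 reduces this factor to a power of $1/\varepsilon$. It does not need Assumption 2.

## 4 Example: Gaussian mean testing

Let $Z\sim\mathcal N_d(\mu,\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

For two-sided testing, list each null $\mu_i=0$ twice, once for each sign $\eta\in\{+1,-1\}$. Thus $m=2d$, and we take
$$\nu=\mathcal N_d(0,\Sigma),\qquad p_{(i,\eta)}=1-\Phi(\eta Z_i),\qquad S_{(i,\eta)}=S_i:=Z_{-i}-\Sigma_{-i,i}Z_i .$$
Rejecting $(i,\eta)$ declares that $\mu_i$ has sign $\eta$. All thresholds are below $1/2$, so $\mathcal R^\star$ selects at most one sign per coordinate, and its FDR is the usual two-sided one. For one-sided testing, assume $\mu\ge0$ and keep only $\eta=+1$, so that $m=d$.

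In both cases $\pi_0=d_0/d$, where $d_0$ is the number of zero means. For $\mu_i\ne0$, let $\mathrm{Pow}_i$ be the probability that $\mathcal R^\star$ selects coordinate $i$ with the correct sign.

**Theorem 5.** *The following hold for every $d$, $\Sigma$ and $\mu$.*

*(a) The FDR of $\mathcal R^\star$ is $\pi_0\alpha$. It is at most $\alpha$ if wrong signs also count as errors.*

*(b) If $\mu\ne0$, let $t^*$ solve*
$$\pi_0+\frac1m\sum_{i:\mu_i\ne0}e^{|\mu_i|t^*-\mu_i^2/2}=\frac1\alpha .$$
*Then*
$$\sum_{i:\mu_i\neq0}|\mu_i|\,\mathrm{Pow}_i\ \ge\ \sum_{i:\mu_i\neq0}|\mu_i|\,\Phi(|\mu_i|-t^*). \tag{5}$$

*(c) If $|\mu_i|\ge\theta>0$ on a set $A$ of $s\ge1$ coordinates, then*
$$\frac1s\sum_{i\in A}\mathrm{Pow}_i\ \ge\ \Phi\left(\frac\theta2-\frac1\theta\log\Big(1+\frac m{\alpha s}\Big)\right).$$

*(d) In the one-sided problem, $\mathcal R^\star$ is the only threshold procedure with FDR $\pi_0\alpha$ at every mean vector. In the two-sided problem, it is the only one for which each sign contributes $\pi_0\alpha/2$ to the FDR at every mean vector.*

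In the one-sided problem, the marginal local FDR at $z$ is $\pi_0\phi(z)/\{d^{-1}\sum_i\phi(z-\mu_i)\}$. It is at most $\pi_0\alpha$ exactly when $z\ge t^*$. The right side of (5) is therefore the expected total effect found by the oracle that uses this cutoff.

As an illustration, take one-sided tests with $\alpha=0.05$, and let 10% of the means equal $3.5$ and the rest be zero. Then (5) guarantees power above $0.59$ for every $\Sigma$ and $d$. The power of BY tends to zero as $d\to\infty$. The bound of Wei (2026), which does not use $\Sigma$, certifies BH at a level of about $0.0016$. For many independent coordinates, that level gives power about $0.36$, while uncorrected BH has power about $0.81$.

**Remark 2.** Let $s\to\infty$, $d/s\to\infty$ and $\theta=\sqrt{2\log(d/s)}+b$ with $b$ fixed. Let $\alpha\to0$ with $\log(1/\alpha)=o(\sqrt{\log(d/s)})$. The bound in (c) then tends to $\Phi(b)$. So, with $s$ signals of size at least $\theta$, the FDR plus the expected fraction of missed signals is at most $1-\Phi(b)+o(1)$, uniformly in $\Sigma$. This is the minimax value over all procedures for $\Sigma=I$ (Abraham, Castillo and Roquain, 2024, Theorem 1).

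**Proposition 1.** *If $\Sigma=I$, then $\mathcal R^\star$ is BH. In the one-sided problem with $\Sigma$ entrywise nonnegative, $\mathcal R^\star$ contains BH. It then also contains e-BH-CC for any e-values $e_j=\exp(a_jZ_j-a_j^2/2)$ with $a_j>0$.*

Theorem 5 and Proposition 1 are proved in Appendix A.5.

## 5 Example: linear regression

Let $y\sim\mathcal N_n(D\beta,\sigma^2I)$, where $D$ has full column rank $d<n$ and $\sigma$ is unknown. Index the hypotheses $\beta_i=0$ by signs as above, and use the one-sided p-values of the usual $t$-statistics $T_i$. Take $\nu=\mathcal N_n(0,I)$ and $S_i=(D_{-i}^\top y,\|y\|^2)$. When $\beta_i=0$, this statistic is sufficient and independent of $T_i$, so Assumption 1 holds.

The residual sum of squares without column $i$, denoted $\mathrm{RSS}_{-i}$, is a function of $S_i$. Moreover,
$$\mathrm{RSS}=\frac{\mathrm{RSS}_{-i}}{1+T_i^2/(n-d)} .$$
Hence Assumption 2 holds with $\Psi=-\mathrm{RSS}$ and $q=1/2$.

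Given $S_i$, the likelihood ratio is proportional to $\exp(\beta_iD_i^\top y/\sigma^2)$, and $D_i^\top y$ increases with $T_i$. Theorem 2 therefore applies with $J=\{(i,\eta):\eta\beta_i\ge0\}$. We obtain a two-sided variable selection rule with FDR exactly $\pi_0\alpha$ and the guarantee (4), for every full-rank design.

## 6 Example: model-X and conformal testing

**Conditional independence.** In the model-X setting (Candès et al., 2018), the covariate law is known and $S_j=(\mathbf X_{-j},\mathbf Y)$. Suppose the conditional laws of the response are dominated by one probability measure. Under $\nu$, draw the responses from that measure, independently of the covariates.

Choose any measure of fit $\Psi(\mathbf X,\mathbf Y)$ with atomless conditional laws, and let $p_j$ be its conditional randomization p-value. Both assumptions hold. If $P$ is a prior predictive distribution and the marginal likelihood $dP/d\nu$ is such a $\Psi$, then using it gives (4) with $J=[m]$.

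**Outlier detection.** Consider weighted conformal outlier detection with $n$ calibration units, independent test units and a known covariate shift (Jin and Candès, 2023). Assume that the outlier laws are dominated by the test inlier law. Append independent uniform tie-breakers $\xi_j$ to the data.

As in Lee and Ren (2024), let $S_j$ record the other test units, together with the multiset formed by the calibration units and test unit $j$. Include $\xi_{-j}$ as well. Let $\rho_j$ count the scores, among all $n+m$, that do not exceed the score of test unit $j$. Put $\Psi=\sum_j(\rho_j+\xi_j)$.

Given $S_j$, only the $j$th summand varies. The conditional p-value of $\Psi$ is thus the usual smoothed weighted conformal p-value. Both assumptions hold for each fixed calibration law, with $\nu$ the global null. The procedure does not depend on that law, because the conditional distributions do not. Its FDR is exactly $\pi_0\alpha$.

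## 7 Discussion

Calibration carried to its limit spends the whole budget of each hypothesis, and this alone gives a threshold procedure a power guarantee that is free of the dependence.

Several limits remain. The exponent in Theorem 4 is large, so that theorem is a complexity result and not yet a practical implementation. The benchmark in (5) is weaker than the power of BH under independence. With negative correlations, we do not claim that $\mathcal R^\star$ contains BY or e-BH-CC. Corollary 1 gives exact procedures that contain a given baseline, but we have not proved (4) for them. Finally, our results need sufficient statistics and do not cover optional stopping.

## Appendix A: Technical proofs

### A.1 Proofs of Theorem 1 and Corollary 1

Enlarging $\mathcal R$ lowers the left side of (3) and raises its root. Hence $\mathcal C$ preserves inclusion. Since $\mathcal R^{(1)}\subseteq\mathcal R^{(0)}$, the iterates and their thresholds decrease. Let $\tau_j^\star$ be the limiting thresholds.

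*(a)* By construction,
$$\mathbb E_0\left[\frac{\mathbf 1\{j\in\mathcal R^{(k+1)}\}}{|\mathcal R^{(k)}\cup\{j\}|}\,\middle|\,S_j\right]=\frac\alpha m. \tag{6}$$
The integrand converges to $w_j(\mathcal R^\star)$, so bounded convergence gives exactness. The FDR and the null means follow from (2) and Assumption 1. Exactly $|\mathcal R^\star|$ of the $e_j^\star$ are nonzero, and each of these equals $m/(\alpha|\mathcal R^\star|)$. Thus e-BH returns $\mathcal R^\star$ and the e-values are BH-sharp.

*(b)* Let $\mathcal R$ be a threshold procedure within budget. At its own threshold, the left side of (3) equals $c_j(\mathcal R)\le\alpha/m$. Hence $\mathcal R\subseteq\mathcal C\mathcal R$, and so $\mathcal R\subseteq\mathcal C^k\mathcal R\subseteq\mathcal R^{(k)}$ for all $k$.

*(c)* By (6) and the nesting of the iterates,
$$\mathrm{FDR}_P(\mathcal R^{(k)})-\pi_0\alpha=\mathbb E_P\left[\frac{|(\mathcal R^{(k)}\setminus\mathcal R^{(k+1)})\cap\mathcal H_0|}{|\mathcal R^{(k)}|\vee1}\right].$$
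The integrand is at most the sum of $1/i$ over $|\mathcal R^{(k+1)}|<i\le|\mathcal R^{(k)}|$. Summing over $k$ gives at most $1+\log m$. ∎

For the corollary, let $\mathcal R$ be within budget and put $W_j=p_j-\mathbf 1\{j\in\mathcal R\}$. Its conditional distribution function $F_j(\cdot\mid S_j)$ under $\nu$ is continuous. Hence $p_j'=F_j(W_j\mid S_j)$ is conditionally uniform, and almost surely $\mathcal R=\{j:p_j'\le F_j(0\mid S_j)\}$. Apply Theorem 1 with the p-values $p_j'$. ∎

### A.2 Proof of Theorem 2

Fix $j\in J$ and write $w_j=w_j(\mathcal R^\star)$. On $\{w_j>0\}$ we have $p_j\le\tau_j^\star$, so $\ell_j\ge f_j(\tau_j^\star,S_j)$. Bayes' formula and exactness give, $P$-almost surely,
$$\mathbb E_P[w_j\mid S_j]=\mathbb E_0[\ell_jw_j\mid S_j]\ge f_j(\tau_j^\star,S_j)\,\frac\alpha m .$$
Take expectations, sum over $J$, and use (1). This proves the second inequality in (4).

The first holds because $j\notin\mathcal R^\star$ implies $\ell_j\le f_j(\tau_j^\star,S_j)$. The last claim follows from $\mathbf 1\{\ell_j\ge m/(\alpha r)\}\le\alpha r\ell_j/m$. ∎

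### A.3 Proof of Theorem 3

**Lemma A.1.** *Under Assumption 2, let $\mathcal R$ be an exact threshold procedure. If $\mathcal R'$ is within budget and $\mathcal R\subseteq\mathcal R'\subseteq\{j:p_j<q\}$, then $\mathcal R'=\mathcal R$.*

*Proof.* After a strictly increasing transformation, $\Psi$ and the $g_j$ take values in $(0,1)$. The thresholds of $\mathcal R$ satisfy $\tau_j/m\le c_j(\mathcal R)\le\tau_j$, so they lie in $[\alpha/m,\alpha]$. Put
$$h_j=g_j(\tau_j,S_j),\qquad \Delta_j=w_j(\mathcal R')-w_j(\mathcal R).$$
There are three cases.

- If $j\in\mathcal R$, then $h_j\le\Psi$ and $\Delta_j\le0$.
- If $j\in\mathcal R'\setminus\mathcal R$, then $h_j>\Psi$ and $\Delta_j>0$.
- If $j\notin\mathcal R'$, then $\Delta_j=0$.

Thus $\sum_j(h_j-\Psi)\Delta_j$ is nonnegative, and it is positive wherever $\mathcal R'\ne\mathcal R$. Since $h_j$ is a function of $S_j$, identity (1) shows that its mean under $\nu$ is
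$$\sum_j\mathbb E_0\big[h_j\{c_j(\mathcal R')-\alpha/m\}\big]-\mathbb E_0\big[\Psi\,\mathbf 1\{\mathcal R=\varnothing,\ \mathcal R'\ne\varnothing\}\big]\le0 .$$
Hence $\mathcal R'=\mathcal R$ almost surely. ∎

Part (a) is the lemma applied to $\mathcal R^\star$. For (b), an exact threshold procedure is contained in $\mathcal R^\star$ by Theorem 1(b), and the lemma gives equality.

For (c), the procedures $\mathcal C^k\varnothing$ increase, as do their thresholds. The p-value $p_j$ equals the limiting threshold with probability zero. The procedures therefore converge almost surely to a threshold procedure. Bounded convergence, as in (6), shows that this limit is exact, so it is $\mathcal R^\star$. Finally,
$$\mathcal C^k\varnothing\subseteq\mathcal C^k\mathcal R\subseteq\mathcal R^{(k)},$$
and a convergent sequence of subsets of $[m]$ is eventually constant. ∎

### A.4 Proof of Theorem 4

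The algorithm imitates the downward iteration, with a random quantity $Y$ in place of $1/|\mathcal R^{(k)}|$. This quantity can at most roughly double in a round, which keeps the sample sizes bounded. Put
$$\lambda=\lceil8/\varepsilon\rceil,\quad\delta=1/\lambda,\quad N=4\lambda^3,\quad N'=(1+3\delta)N,\quad K=\lceil2\varepsilon^{-1}\log_2(\lambda m)\rceil .$$
If $x$ has a law dominated by $\nu$, so does a draw from $\kappa_j(x,\cdot)$. We may therefore ignore $\nu$-null sets.

**Step 1: two facts.** For a function $y\ge0$, define
$$I_jy(x)=\frac{m\,p_j(x)}\alpha\int y(x')\,\kappa_j(x,dx').$$
Equivalently, $I_jy(X)=\Gamma(p_j)$, where $\Gamma(u)=(m/\alpha)\mathbb E_0[y\mathbf 1\{p_j\le u\}\mid S_j]$. Exactness gives
$$j\in\mathcal R^\star(x)\quad\Longrightarrow\quad I_j(1/|\mathcal R^\star|)(x)\le1, \tag{7}$$
where the integral involves only points $x'$ with $j\in\mathcal R^\star(x')$. For bounded $y$, the function $\Gamma$ is continuous and nondecreasing. So for any measurable $g\ge0$,
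$$\mathbb E_0[y\,g(I_jy)\mid S_j]=\frac\alpha m\int_0^1g(\Gamma(u))\,d\Gamma(u)\le\frac\alpha m\int_0^\infty g(c)\,dc. \tag{8}$$

**Step 2: a random tree.** There are two types of node.

- A *data node* with label $x$ has children arriving at times $i/(Nm)$, $i\ge1$. Each is a proposal node with label $(x,j)$, where $j$ is uniform on $[m]$.
- A *proposal node* with label $(x,j)$ has children arriving as a Poisson process of rate $Nm\,p_j(x)/\alpha$. Each is a data node with label drawn from $\kappa_j(x,\cdot)$.

All draws use independent randomness. Nodes are generated only when needed and are then stored.

Every proposal is *$0$-alive*. At a data node, let $T^k(b)$ be the arrival time of its $b$th $k$-alive child. For integers $r\ge0$, set
$$Y^{k,r}=\min\Big\{\lambda,\ \min_{0\le h\le k}T^{k-h}(2^{r+h}N)\Big\}.$$
A proposal is *$(k+1)$-alive* if, for each $r=0,\dots,k$, fewer than $2^rN'$ of its children $v$ arrive by their own deadline $Y^{k-r,r}(v)$.

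The definition gives $Y^{k,r}\le Y^{k-1,r+1}$ and $Y^{0,r}=\min\{\lambda,2^r/m\}$.

Also, being $(k+1)$-alive implies being $k$-alive. This is clear for $k=0$. If the levels up to $k$ are nested, a termwise comparison gives $Y^{l,r}\ge Y^{l-1,r}$ for $1\le l\le k$. The conditions for level $k+1$ then imply those for level $k$.

Let $a_j^k(x)$ be the probability that a proposal $(x,j)$ is $k$-alive, and let $A^k=\sum_ja_j^k$. Then $A^0=m$ and $A^k$ is nonincreasing in $k$. It is positive, because a proposal with no child by time $\lambda$ is alive at every level. As a rescaled sum of $b$ independent geometric variables, $T^k(b)$ satisfies
$$\mathbb E\,T^k(b)=\frac b{NA^k},\qquad\frac{\operatorname{Var}T^k(b)}{\{\mathbb E\,T^k(b)\}^2}\le\frac1b. \tag{9}$$

Let $y^{k,r}(x)$ be the mean of $Y^{k,r}$ at a data node with label $x$. By (9), $y^{k,r}\le2^r/A^k$. By Poisson thinning, the $r$th count in the definition of $(k+1)$-alive is Poisson with mean $N\,I_jy^{k-r,r}(x)$.

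**Step 3: the algorithm.**

1. Draw $k$ uniformly from $\{0,\dots,K-1\}$.
2. Create one proposal $(X,j)$ for each $j\in[m]$. Let $B$ be the set of indices whose proposal is $(k+1)$-alive.
3. Create $\lambda m$ further proposals at $X$ with independent uniform indices. If none is $(k+1)$-alive, output $\varnothing$. Otherwise output $B\cup\{j'\}$, where $j'$ is the index of the first one that is.

Condition on $X$ and $k$, and write $a_j=a_j^{k+1}(X)$ and $A=A^{k+1}(X)$. The output is nonempty with probability $1-(1-A/m)^{\lambda m}\le\min\{1,\lambda A\}$. Given this event, $j'$ is independent of $B$ and equals $i$ with probability $a_i/A$. The output then equals a given nonempty set $Q$ with probability
$$\sum_{i\in Q}\frac{a_i}A\,\mathbb P(B\cup\{i\}=Q)=\frac{|Q|\,\mathbb P(B=Q)}A .$$
Writing $v^k=\min\{\lambda,1/A^k\}$, we conclude that
$$\mathbb E[w_j(\widehat{\mathcal R})\mid X,k]\le a_j^{k+1}v^{k+1}. \tag{10}$$

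**Step 4: discoveries are retained.** We claim that $a_j^k\ge1-\delta$ on $\{j\in\mathcal R^\star\}$ for all $j$ and $k$. This is trivial for $k=0$.

Suppose it holds up to level $k$. Then $A^l\ge(1-\delta)|\mathcal R^\star|$ for $l\le k$. If $j\in\mathcal R^\star(x)$, then (7) shows that the $r$th Poisson count has mean at most $2^rN/(1-\delta)\le2^rN(1+2\delta)$. By Chebyshev's inequality, it reaches $2^rN'$ with probability at most $2^{1-r}/(N\delta^2)$. These bounds sum to at most $4/(N\delta^2)=\delta$, which proves the claim.

For $j\in\mathcal R^\star(X)$, we thus have $j\notin B$ with probability at most $\delta$. The output is empty with probability at most $e^{-\lambda(1-\delta)}=e^{1-\lambda}\le\delta$. So $j$ is output with probability at least $1-2\delta\ge1-\varepsilon$.

**Step 5: the FDR.** Let $g(c)=\mathbb P(\mathrm{Poisson}(Nc)<N')$, whose integral over $c>0$ is $N'/N$. The condition with $r=0$ gives $a_j^{k+1}\le g(I_jy^{k,0})$. By (8),
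$$\mathbb E_0[a_j^{k+1}y^{k,0}\mid S_j]\le(1+3\delta)\frac\alpha m. \tag{11}$$

Define
$$z^k=\min\Big\{\lambda,\ \min_{0\le h\le k}2^h/A^{k-h}\Big\}.$$
By (9), the variable $G_h=2^{-h}A^{k-h}T^{k-h}(2^hN)$ has mean one and variance at most $2^{-h}/N$. Hence $\mathbb E\max_h|G_h-1|\le(2/N)^{1/2}\le\delta$. Since $Y^{k,0}\ge z^k(1-\max_h|G_h-1|)$, we get
$$y^{k,0}\ge(1-\delta)z^k. \tag{12}$$

Next, $z^{k+1}=\min\{v^{k+1},2z^k\}$ and $z^k\le v^k\le v^{k+1}$. Considering the two possible values of $z^{k+1}$ gives
$$0\le A^{k+1}(v^{k+1}-z^k)\le1-\frac{z^k}{v^{k+1}}\le\log_2\frac{z^{k+1}}{z^k}. \tag{13}$$

In (10), write $v^{k+1}=z^k+(v^{k+1}-z^k)$ and sum over $j\in\mathcal H_0$. By (11)–(13), the FDR given $k$ is at most
$$\frac{1+3\delta}{1-\delta}\,\pi_0\alpha+\mathbb E_P\Big[\log_2\frac{z^{k+1}}{z^k}\Big].$$
Now average over $k$. The logarithms telescope, with $z^0=1/m$ and $z^K\le\lambda$. Therefore
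$$\mathrm{FDR}_P(\widehat{\mathcal R})\le\pi_0\alpha+4\delta+\frac{\log_2(\lambda m)}K\le\pi_0\alpha+\varepsilon .$$

**Step 6: the cost.** Put $L=18NN'$. We show by induction that at most $L^k$ node visits decide whether a proposal is $k$-alive. The case $k=0$ is trivial. Assume the claim up to level $k$.

To compute $Y^{l,r}$ for $l\le k$, take the children in order. Test each at levels $1,\dots,l$ until its first failure. Stop once $2^{r+h}N$ children are $(l-h)$-alive for some $h\in\{0,\dots,l\}$. At most $2^{r+l}N$ children are generated, and at most $2^{r+l-i+1}N$ are tested at level $i$. The cost is at most
$$2^{r+1}N\sum_{i=0}^l2^{l-i}L^i\le2^{r+2}NL^l .$$

To decide level $k+1$, check its conditions in the order $r=k,\dots,0$, stopping at the first violation. For $r=k$ the deadline is deterministic, and at most $2^kN'$ children need to be generated. For $r<k$ we have $Y^{k-r,r}\le Y^{k-r-1,r+1}$. So only the children counted at the previous check need to be examined, and there are fewer than $2^{r+1}N'$ of them. The total cost is at most
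$$1+2^kN'+\sum_{r=0}^{k-1}2^{2r+3}NN'L^{k-r}\le18NN'L^k=L^{k+1}.$$

The whole algorithm makes at most $(\lambda+1)mL^K$ visits, each needing a bounded number of operations. Since $\log L=O(\log\lambda)$, this is the stated bound. ∎

### A.5 Proofs of Theorem 5 and Proposition 1

Under every $\mu$, the statistics $Z_i$ and $S_i$ are independent, and together they determine $Z$. This gives Assumption 1 and
$$\ell_{(i,\eta)}=e^{\mu_iZ_i-\mu_i^2/2}.$$
With $V_i=\operatorname{Cov}(S_i)\succ0$, we also have
$$Z^\top\Sigma^{-1}Z=Z_i^2+S_i^\top V_i^{-1}S_i .$$
Hence Assumption 2 holds with $\Psi=Z^\top\Sigma^{-1}Z$ and $q=1/2$.

*(a)* The first claim is Theorem 1(a). If $\eta\mu_i\le0$, then $\ell_{(i,\eta)}\le1$ wherever $(i,\eta)$ is rejected. Each erroneous index therefore contributes at most $\alpha/m$.

*(b)* For $\mu_i\ne0$, put $\theta_i=|\mu_i|$. Let $t_i=\Phi^{-1}(1-\tau^\star_{(i,\operatorname{sign}\mu_i)})$, a positive function of $S_i$, and put $y_i=e^{\theta_it_i-\theta_i^2/2}$. Then $\mathrm{Pow}_i=\mathbb E[\Phi(\theta_i-t_i)]$.

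Apply Theorem 2 to the null indices and the correctly signed indices. This gives
$$m\pi_0+\sum_{i:\mu_i\ne0}\mathbb E[y_i]\le\frac m\alpha. \tag{14}$$

The left side of the equation defining $t^*$ is strictly increasing and unbounded, and it is at most one at zero. So $t^*$ is unique and positive. Put $y_i^*=e^{\theta_it^*-\theta_i^2/2}$. Since $\phi$ decreases on $[0,\infty)$, for either ordering of $t_i$ and $t^*$ we have
$$\theta_i\{\Phi(\theta_i-t_i)-\Phi(\theta_i-t^*)\}=\int_{t_i}^{t^*}\phi(z)\,\theta_ie^{\theta_iz-\theta_i^2/2}\,dz\ \ge\ \phi(t^*)(y_i^*-y_i).$$
Sum over $i$ and take expectations. The right side is then nonnegative, by (14) and the definition of $t^*$.

*(c)* Let $\psi(y)=\Phi(\theta/2-\theta^{-1}\log y)$. Its derivative is $-\theta^{-1}\phi(\theta/2+\theta^{-1}\log y)$, so $\psi$ is decreasing and convex on $[1,\infty)$. For $i\in A$,
$$\Phi(\theta_i-t_i)=\Phi(\theta_i/2-\theta_i^{-1}\log y_i)\ge\psi(1+y_i).$$
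Jensen's inequality and (14) finish the proof.

*(d)* The procedure $\mathcal R^\star$ has the stated property because it is exact. Let $\mathcal R$ be any threshold procedure with that property, and fix $(i,\eta)$. Take $\mu_i=0$ and all other means positive. Then
$$\mathbb E_\mu[c_{(i,\eta)}(\mathcal R)]=\alpha/m .$$
Here $S_i\sim\mathcal N(\mu_{-i},V_i)$, with $\mu_{-i}$ ranging over an open set. This family is complete, so $\mathcal R$ is exact. Theorem 3(b) gives $\mathcal R=\mathcal R^\star$. ∎

*Proof of Proposition 1.* Let $\Sigma=I$, and let $r$ be the number of BH rejections when $Z_i$ is replaced by $\eta\cdot\infty$. This is a function of $S_i$. BH selects $(i,\eta)$ exactly when $p_{(i,\eta)}\le\alpha r/m$, and it then makes $r$ rejections (Fithian and Lei, 2022, Lemma 1). So BH is an exact threshold procedure and equals $\mathcal R^\star$.

Now consider the one-sided problem with $\Sigma$ nonnegative, and fix $S_j$. Every coordinate of $Z$ is nonincreasing in $p_j$, and so is the BH rejection count. BH therefore rejects $j$ on an initial interval of values of $p_j$, with endpoint $\tau$ say. Inside that interval the count is at least $m\tau/\alpha$. Thus BH is a threshold procedure within budget, and Theorem 1(b) applies.

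Finally, let $\mathcal E$ be the e-BH rejection set and put $r_j=|\mathcal E\cup\{j\}|$. The boosted e-values of Lee and Ren (2024) are
$$e_j^{\mathrm b}=\frac{m\,\mathbf 1\{j\in B\}}{\alpha r_j},\qquad B=\{j:\hat c_j(S_j)\,e_jr_j\ge m/\alpha\},$$
where $\hat c_j$ is their boosting factor. Their Theorems 1 and 2, with their proofs, give $\mathbb E_0[e_j^{\mathrm b}\mid S_j]\le\mathbb E_0[e_j\mid S_j]=1$ and $B\supseteq\mathcal E$.

Hence $r_j\le|B|$ for $j\in B$. It follows that e-BH-CC returns $B$ and that $B$ is within budget. Given $S_j$, the product $e_jr_j$ decreases in $p_j$, so $B$ is a threshold procedure. Theorem 1(b) applies again. ∎

## Appendix B: Related literature

**Gaussian dependence.** Wei (2026) bounds the FDR of BH at level $a$ by a multiple of $a\log(1/a)$, uniformly in the dimension and the covariance. Running BH at a smaller level is then valid without knowledge of $\Sigma$, and this already removes the $\log m$ factor of BY. By Lei (2026), no constant reduction of the level suffices for all $\alpha$. Our procedure uses $\Sigma$, needs no reduction, and extends beyond Gaussian models. Ghosh and Sarkar (2026) give covariance-specific FDR bounds and modified BH procedures.

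**Closure.** Ramdas (2026) uses e-closure to spend the remaining $(1-\pi_0)\alpha$ of any procedure whose nulls each contribute at most $\alpha/m$. That step can be applied on top of $\mathcal R^\star$. It does not conflict with Theorem 3(a), which keeps the budget of each hypothesis fixed.

**Sources of ideas.**

- The monotone iteration follows Tarski (1955) and the works discussed in Section 2.
- Heesen and Janssen (2014) characterize BH among step-up tests by its exact FDR under independence. Theorem 5(d) addresses the analogous question under dependence, and its completeness step is the classical argument for similar tests.
- Lemma A.1 is related in spirit to the inversion of demand systems with substitutes (Berry, Gandhi and Haile, 2013).
- Soloff, Xiang and Fithian (2024) study procedures that target a local FDR cutoff under independence.
- The tree in Appendix A.4 draws on deferred acceptance (Gale and Shapley, 1962) and on local simulation of matching algorithms (Nguyen and Onak, 2008).
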